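\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{defa}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Aif}{A_{\mathrm{if}}}
\newcommand{\bs}{b_{\star}}

\begin{document}
\title{Finite-Time Model Inference under Arbitrary Bounded Observation Noise: An Exact Threshold for Non-Explosive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the inference of a system matrix $A$ from a single trajectory when the observation noise is only known to be bounded and independent of the process noise. Its mean may vary in time, and it may have any dependence across time and coordinates. The process noise is a linear mixture of independent, bounded, i.i.d.\ scalar sources, whose laws and mixing matrix need not be known. We define a threshold $\bs(A)$ from the left eigenvectors and the $\ell_1$ gains of the system. If the amplitude $b$ of the observation noise is below $\bs(A)$, a minimum-distance estimator attains accuracy $\phi$ with confidence $1-\delta$ from $O(\phi^{-2\kappa}\ln(2/\delta))$ observations, for a finite $\kappa$ and whatever the spectrum of $A$. We have $\kappa=1$ when the noise law is known to lie in a compact family satisfying a simple-zero condition, which uniform noise meets. This order is optimal for stable systems when $b>0$. If $A$ has spectral radius at most one and $b>\bs(A)$, then no amount of data separates $A$ from certain arbitrarily close matrices. For a generic stable system the threshold is the peak amplitude of the state. For an irreducible consensus network with a source at each node it is infinite. The constants depend on the system and are not explicit, and the estimator is not claimed to be computationally efficient.
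\end{abstract}

\begin{IEEEkeywords}
System identification, sample complexity, bounded observation noise, $\ell_1$ gain, zeros of entire functions.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} model for control often has to be inferred from one record of a running plant, taken by sensors that drift, interfere with each other or carry false data. Mao, Hovakimyan, Voulgaris and Sha \cite{mao} studied this problem for a linear system whose observation noise has an unknown constant mean. They cancel the mean by taking pairwise differences of the observations and then apply least squares. They leave open the sample complexity under noise with time-varying means and dependencies. We take up this question for observation noise about which nothing is known except an amplitude bound and independence from the process noise. Earlier work falls into two groups.

\emph{Inference with a stochastic noise model} is well understood when the state is measured exactly \cite{simch,sarkar,jedra}, although least squares can be inconsistent for irregular explosive systems \cite{sarkar}. Observation noise makes least squares biased. Zhang et al.\ \cite{zhang} recover the parametric rate for stable systems with i.i.d.\ zero-mean observation noise. They use instrumental variables when $A$ is invertible, and bias compensation when the noise covariance is available. Minimax bounds for noisy, partially observed autoregressions are given in \cite{dalle}. These corrections depend on the whiteness of the observation noise. They do not cover, for instance, noise that is itself the output of another linear system.

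\emph{Inference with bounded or adversarial noise} makes fewer statistical assumptions, but usually leaves an error floor. In worst-case identification the floor has the order of the noise bound \cite{tse}. Set-membership estimation converges for i.i.d.\ disturbances with a tight bound, and its guarantee acquires a non-vanishing term when the bound is loose \cite{li}. The floor can be removed by injecting a known random input \cite{sbr}. Other guarantees require attacks to occur at fewer than half of the time steps \cite{kim}. In our setting there is no input, and every sample of every sensor may be corrupted.

We show that bounded process noise removes the floor by itself, up to a threshold that we determine exactly for non-explosive systems. The moment generating function (MGF) of a bounded source has infinitely many complex zeros. The dynamics turn these zeros into hyperplanes on which the joint MGF of the observations vanishes, and the orientations of the hyperplanes encode $A$. Independent additive noise multiplies the MGF, so it cannot erase them. A wrong model must therefore attribute some of the hyperplanes to its own observation noise. However, noise of amplitude $b$ can only produce zeros with a density proportional to $b$.

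Several ingredients are classical. Zeros of a characteristic function make a statistic insensitive to an added signal in dither theory \cite{schuchman}. Non-Gaussianity identifies errors-in-variables regressions \cite{reiersol,benmoshe}. Analytic characteristic functions underlie the decomposition theory of probability laws \cite{linnik} and deconvolution with unknown noise that is independent across blocks \cite{gassiat}. Fitting empirical transforms of overlapping windows is a standard estimation device \cite{knight}, and the density of zeros is given by a theorem of Titchmarsh \cite{titch}. To our knowledge, the threshold and the guarantees below are new.

The contributions are the following. Throughout, the process noise consists of bounded independent sources and is independent of the observation noise.
\begin{itemize}
\item We define a threshold $\bs(A)$ that combines the eigenvector test of controllability \cite{hautus} with the $\ell_1$ gain of robust control \cite{dahleh}.
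\item For every $A$ and $b<\bs(A)$, we give an estimator whose sample complexity is polynomial in $1/\phi$. It needs no knowledge of the process noise beyond a bound. Under a simple-zero condition on the candidate noise laws, the sample complexity is $O(\phi^{-2}\ln(2/\delta))$.
\item We prove two converses. For non-explosive $A$, inference is impossible when $b>\bs(A)$. For stable $A$ and $b>0$, the order $\phi^{-2}\ln(1/\delta)$ cannot be improved.
\end{itemize}

Section II formulates the problem, and Section III presents the procedure and the threshold. Sections IV and V give the upper and lower bounds. Section VI contains examples and Section VII concludes. The longer proofs are in the appendices.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the spectral norm, $\rho(A)$ for the spectral radius and $[\mathbf x]_i$ for the $i$th entry of $\mathbf x$. A matrix is \emph{stable} if $\rho(A)<1$ and \emph{non-explosive} if $\rho(A)\le1$. Transposition does not conjugate. A left eigenvector is a nonzero $\mathbf v\in\C^n$ with $\mathbf v^\top A=\lambda\mathbf v^\top$.

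A finitely supported sequence $q=(q_t)_{t\in\mathbb Z}$ in $\C^n$ is identified with the Laurent polynomial $\sum_tq_tz^t$. We set $\|q\|_1=\sum_t\|q_t\|_1$ and
\[
\partial_Aq\triangleq(zI-A^\top)q,\qquad(\partial_Aq)_t=q_{t-1}-A^\top q_t .
\]
The MGF of a compactly supported law $Q$ is the entire function $M_Q(\mathbf u)=\int e^{\mathbf u^\top\mathbf x}\,dQ(\mathbf x)$. Weak convergence of laws on a fixed compact set implies locally uniform convergence of their MGFs and of all derivatives.

\subsection{Problem Formulation}
As in \cite{mao}, the plant and its observations in $\R^n$ are
\begin{subequations}\label{sys}
\begin{align}
\mathbf x(k+1)&=A\mathbf x(k)+\mathbf a+\mathbf f(k),\\
\mathbf r(k)&=\mathbf x(k)+\mathbf w(k).
\end{align}
\end{subequations}
We observe $\mathbf r(1),\dots,\mathbf r(2N)$. The offset $\mathbf a$ and the initial state are unknown and arbitrary.

\begin{asm}\label{a1}
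\begin{enumerate}
\item $\mathbf f(k)=\sum_{j=1}^dG_j\xi_j(k)$, where $G_1,\dots,G_d\in\R^n$ are nonzero and pairwise non-parallel. The scalars $\xi_j(k)$ are independent over $j$ and $k$. The law of $\xi_j(k)$ does not depend on $k$, and its support has minimum $-1$ and maximum $1$.
\item The sequence $\mathbf w$ is independent of the sources $\xi$. For some unknown $\boldsymbol\mu\in\R^n$, we have $\|\mathbf w(k)-\boldsymbol\mu\|_\infty\le b$ for all $k$.
\end{enumerate}
\end{asm}

We write $G=[G_1,\dots,G_d]$, $P$ for the law of $\mathbf f(k)$, and $M_j$ for the MGF of $\xi_j(k)$. Thus $M_P(\mathbf u)=\prod_jM_j(G_j^\top\mathbf u)$. The normalization in 1) costs nothing: scales go into $G$, centers go into $\mathbf a$, and parallel sources can be merged. A sequence $\mathbf w$ satisfying 2) is called \emph{admissible}. It may be deterministic, and it may be designed by an attacker who knows $A$ and $P$.

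An estimate $\Aif$ is $(\phi,\delta)$-PAC if $\mathbf P(\|\Aif-A\|\le\phi)\ge1-\delta$. We have two objectives:
\begin{description}
\item[O1:] find the amplitudes $b$ for which every level $(\phi,\delta)$ is attainable under all admissible noise;
\item[O2:] find how many observations this takes.
\end{description}

\begin{rem}[Independence]
Independence cannot simply be dropped. Let $\mathbf x$ and $\mathbf x'$ be trajectories of stable matrices $A$ and $A'$, started at zero with $\mathbf a=0$ and the same sources. The noise $\mathbf w=\mathbf x'-\mathbf x$ has amplitude $O(\|A'-A\|)$ and makes $\mathbf r$ an exact trajectory of $A'$.
\end{rem}

\section{Model Inference Procedure}
\subsection{Observation Data Processor}
For $2\le T\le N$, let $\mathcal Z_T$ be the space of complex sequences $p$ supported on $\{1,\dots,T\}$ with $\sum_tp_t=0$. For $g$ supported on $\{1,\dots,T+1\}$, define the empirical MGF
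\begin{equation}\label{F}
F(g)\triangleq\frac1N\sum_{k=0}^{N-1}\exp\Big(\sum_tg_t^\top\mathbf r(k+t)\Big).
\end{equation}
We only evaluate $F$ at $g=\partial_Bp$, where $p\in\mathcal Z_T$ and $B$ is a candidate matrix. Such a $g$ sums to zero, so the exponent is a combination of the pairwise differences of \cite{mao}. For the true matrix, \eqref{sys} gives
\begin{align}
\sum_t(\partial_Ap)_t^\top\mathbf r(k+t)&=\sum_tp_t^\top\mathbf f(k+t)\nonumber\\
&\quad+\sum_t(\partial_Ap)_t^\top(\mathbf w(k+t)-\boldsymbol\mu).\label{key}
\end{align}
The state and both offsets have disappeared.

\subsection{Minimum-Distance Estimator}
Fix a compact set $\mathcal A$ of candidate matrices. Fix also a weakly compact family $\mathcal P$ of candidate noise laws on a bounded subset of $\R^n$. One possible choice is the family of all laws on a large cube. Let $\mathcal D_T$ be the set of MGFs of all laws on $[-b,b]^{n(T+1)}$. Let $\nu_T$ be the probability measure on $\mathcal Z_T$ with density proportional to $\exp(-\|p\|_2^2)$.

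With $\Phi_Q(p)\triangleq\prod_{t=1}^TM_Q(p_t)$, define
\begin{align}
J_T(B,Q)&\triangleq\min_{D\in\mathcal D_T}\big\|F(\partial_Bp)-\Phi_Q(p)D(\partial_Bp)\big\|_{L^2(\nu_T)},\nonumber\\
J(B,Q)&\triangleq\sum_{T=2}^Ne^{-T^2}J_T(B,Q).\label{J}
\end{align}
Thus $J$ is small when the data look like a trajectory of $B$, driven by i.i.d.\ noise of law $Q$, plus independent noise of amplitude $b$. The inference solution is
\begin{equation}\label{est}
(\Aif,Q_{\mathrm{if}})\in\arg\min_{(B,Q)\in\mathcal A\times\mathcal P}J(B,Q).
\end{equation}
All minima are over compact metric spaces and the objectives are continuous. Hence a measurable minimizer exists.

\subsection{Inference Feasibility}
\begin{defa}[Threshold]\label{thr}
For $U\subseteq\{1,\dots,d\}$, let
\begin{equation}\label{gain}
\gamma_U(A)\triangleq\sup_{q}\frac{\sum_t\sum_{j\in U}|G_j^\top q_t|}{\|\partial_Aq\|_1}\in[0,\infty],
\end{equation}
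where $q$ ranges over nonzero, finitely supported, real sequences. For a left eigenvector $\mathbf v$ of $A$, let $U(\mathbf v)\triangleq\{j:\mathbf v^\top G_j\ne0\}$. The threshold is
\begin{equation}\label{bstar}
\bs(A)\triangleq\min_{\mathbf v}\gamma_{U(\mathbf v)}(A).
\end{equation}
\end{defa}

The set $U(\mathbf v)$ lists the sources that excite the mode $\mathbf v$. By the eigenvector test \cite{hautus}, $\bs(A)>0$ exactly when $(A,G)$ is controllable. For non-explosive systems the gain has a closed form.

\begin{lem}\label{closed}
If $\rho(A)\le1$, then $\gamma_U(A)=\Gamma_U(A)$, where
\begin{equation}\label{Gamma}
\Gamma_U(A)\triangleq\max_i\sum_{j\in U}\sum_{k=0}^\infty\big|[A^kG_j]_i\big| .
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The quantity $\Gamma_U(A)$ is the peak amplitude of the state produced by the sources in $U$. So $b<\bs(A)$ says that, for every mode, the sources exciting it can together move some state coordinate by more than $b$.

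\section{Sample Complexity}
\subsection{Assumptions}
\begin{asm}\label{a2}
The candidate sets contain the truth: $A\in\mathcal A$ and $P\in\mathcal P$.
\end{asm}

The next condition is needed only for the parametric rate.

\begin{defa}[Simple Law]
A law $Q$ is \emph{simple} if there is no complex affine hyperplane on which both $M_Q$ and $\nabla M_Q$ vanish identically.
\end{defa}

\begin{rem}\label{simple}
The law $P$ is simple exactly when every $M_j$ has only simple zeros. Indeed, the hyperplanes on which $M_P$ vanishes are $\{G_j^\top\mathbf u=\zeta\}$ with $M_j(\zeta)=0$, and only one factor vanishes identically on each. Uniform sources, with $M_j(s)=\sinh(s)/s$, and binary sources, with $M_j(s)=\cosh s$, qualify. For example, $\mathcal P$ may consist of the laws of $G'\xi$, with $\xi$ uniform on a cube and $G'$ in a compact set of matrices with nonzero, pairwise non-parallel columns.
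\end{rem}

\subsection{Derived Sample Complexity}
The first proposition says that the true model fits the data.

\begin{prop}\label{fit}
Under Assumptions \ref{a1} and \ref{a2}, there is a constant $C_1$, depending only on $G$, $b$ and $\mathcal A$, such that for every $\delta\in(0,1)$,
\[
\mathbf P\Big(J(A,P)\le C_1\sqrt{\ln(2/\delta)/N}\Big)\ge1-\delta .
\]
\end{prop}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The second proposition is deterministic and is the core of the paper. It says that below the threshold, no record can fit both the true model and a distant one.

\begin{prop}\label{sep}
Let $P\in\mathcal P$ be as in Assumption \ref{a1}-1), and let $b<\bs(A_0)$. There are a neighborhood $\mathcal N$ of $A_0$ and constants $N_0$, $C_2$ and $\kappa\ge1$ with the following property. For every record with $N\ge N_0$, and all $A\in\mathcal N$, $B\in\mathcal A$ and $Q\in\mathcal P$,
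\[
\min\{1,\|B-A\|\}^\kappa\le C_2\big(J(A,P)+J(B,Q)\big).
\]
If every law in $\mathcal P$ is simple, one can take $\kappa=1$.
\end{prop}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{thm}\label{upper}
Let $A_0$ be any matrix with $b<\bs(A_0)$. There are a neighborhood $\mathcal N$ of $A_0$ and finite constants $C$ and $\kappa\ge1$ such that the following holds for every $A\in\mathcal N$ under Assumptions \ref{a1} and \ref{a2}. For all $\phi,\delta\in(0,1)$, the solution \eqref{est} is $(\phi,\delta)$-PAC whenever
\begin{equation}\label{N}
N\ge C\,\phi^{-2\kappa}\ln(2/\delta).
\end{equation}
If every law in $\mathcal P$ is simple, then $\kappa=1$. The constants depend only on $A_0$, $G$, the source laws, $b$, $\mathcal A$ and $\mathcal P$. In particular, they do not depend on $\mathbf a$, $\boldsymbol\mu$, $\mathbf x(1)$ or the admissible noise $\mathbf w$.
\end{thm}
\begin{IEEEproof}
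By \eqref{est}, $J(\Aif,Q_{\mathrm{if}})\le J(A,P)$. For $N\ge N_0$, Propositions \ref{fit} and \ref{sep} give, with probability at least $1-\delta$,
\[
\min\{1,\|\Aif-A\|\}^\kappa\le2C_1C_2\sqrt{\ln(2/\delta)/N}.
\]
For $C$ large enough, \eqref{N} ensures $N\ge N_0$ and makes the right-hand side at most $\phi^\kappa<1$.
\end{IEEEproof}

By a finite covering, $\mathcal N$ may be replaced by any compact set of matrices on which $\bs>b$.

\begin{rem}[Unknown Amplitude]
Knowledge of $b$ can be traded for a logarithm. Write $J^{b'}$ for \eqref{J} with amplitude $b'$; it is nonincreasing in $b'$. Minimize $b'+\lambda_NJ^{b'}(B,Q)$ over $b'\ge0$, $B$ and $Q$, where $\lambda_N=\sqrt N/\ln N$. Fix $b_1$ with $b<b_1<\bs(A)$. By Proposition \ref{fit}, the minimum is at most $b_1$ with probability tending to one. The minimizer then has $b'\le b_1$ and $J^{b_1}(B,Q)\le b_1/\lambda_N$. Proposition \ref{sep} at amplitude $b_1$ bounds its error by $O(\lambda_N^{-1/\kappa})$.
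\end{rem}

\begin{rem}[Time-Varying Process Mean]
Let $A$ be stable, and add to $\mathbf a$ a sequence of amplitude $b_a$ which, jointly with $\mathbf w$, is independent of the sources. Its effect on the state can be moved into $\mathbf w$. Theorem \ref{upper} then applies with $b$ increased by $b_a\max_i\sum_{k,l}|[A^k]_{il}|$, provided the result is still below $\bs(A)$.
\end{rem}

\section{Sample-Complexity Lower Bounds}
Both bounds hold even if $G$ and the source laws are known and $\mathbf a=\boldsymbol\mu=\mathbf x(1)=0$.

\subsection{Above the Threshold}
\begin{thm}\label{imposs}
Let the process noise satisfy Assumption \ref{a1}-1), and suppose $\rho(A)\le1$ and $b>\bs(A)$. There is a rank-one matrix $E$ with the following property. For every sufficiently small $\tau>0$, the systems $A$ and $A+\tau E$ have admissible observation noises under which the entire sequence $\mathbf r$ has the same law. Consequently, if $\phi<\tau\|E\|/2$ and $\delta<1/2$, no estimator is $(\phi,\delta)$-PAC for both systems, for any $N$.
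\end{thm}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Theorems \ref{upper} and \ref{imposs} settle O1 for all non-explosive systems, apart from the boundary case $b=\bs(A)$. The exact threshold is
\[
\bs(A)=\min_{\mathbf v}\ \max_i\sum_{j:\,\mathbf v^\top G_j\ne0}\ \sum_{k=0}^\infty\big|[A^kG_j]_i\big| ,
\]
where the minimum is over the left eigenvectors of $A$.

\subsection{Below the Threshold}
\begin{thm}\label{rate}
Let the process noise satisfy Assumption \ref{a1}-1), and suppose $\rho(A)<1$ and $b>0$. There are $c,\phi_0>0$ such that the following holds for $\phi\le\phi_0$. If an estimator is $(\phi,\delta)$-PAC for all matrices within distance $3\phi$ of $A$ and all admissible noise, then $N\ge c\,\phi^{-2}\ln(1/(4\delta))$.
\end{thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Consider a stable $A$ in the interior of $\mathcal A$, a family of simple laws, and $0<b<\bs(A)$. For small $\phi$ and $\delta\le1/8$, the local sample complexity is then $\Theta(\phi^{-2}\ln(1/\delta))$. This answers O2 in that case.

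\section{Examples}
\subsection{Generic Stable Systems}
Suppose that $A$ is stable and that $(A,G_j)$ is controllable for every $j$. The second condition holds for almost every $A$. Then $U(\mathbf v)=\{1,\dots,d\}$ for every $\mathbf v$, so $\bs(A)$ is the peak amplitude of the state.

For $n=1$, $A=0.9$ and process noise uniform on $[-1,1]$, this gives $\bs=10$. The stationary variance of the state is about $1.75$. The parametric rate thus survives arbitrary observation noise of amplitude $9.9$, whose power can be more than fifty times that of the state.

\subsection{Network Structure}
Let $G=I$ and
\[
A=\begin{bmatrix}0&\epsilon\\0.05&0.9\end{bmatrix}.
\]
For $\epsilon=0$, the vector $[1,0]^\top$ is a left eigenvector excited only by the first source. Hence $\bs=1$, although the state reaches amplitude $10.5$. For small $\epsilon\ne0$, both left eigenvectors have full support and $\bs$ is close to $10.5$. A weak feedback link therefore changes the threshold by an order of magnitude.

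Next, let $A$ be irreducible and row-stochastic, with $G=I$. It has a positive left eigenvector with eigenvalue one, so no column of $A^k$ tends to zero. Hence $\bs(A)=\infty$. The whole matrix, including its stable modes, can be inferred under admissible noise of any finite amplitude.

\subsection{Explosive Systems}
Let $A=2I$ and $G=I$ with $n\ge2$. This is an irregular system of the kind on which least squares can fail even with exact observations \cite{sarkar}. We have $\|\partial_Aq\|_1\ge\|q\|_1$, and the ratio tends to one for long constant sequences. Hence $\bs=1$, and Theorem \ref{upper} applies for every $b<1$.

For explosive systems we claim sufficiency only. For example, a scalar state that diverges geometrically reveals $A$ through $\mathbf r(k+1)/\mathbf r(k)$ for every $b$.

\section{Conclusion}
With bounded independent sources, observation noise that is independent of them but otherwise arbitrary causes no error floor as long as its amplitude is below $\bs(A)$. For non-explosive systems this threshold is exact. Below it, the sample complexity is polynomial in $1/\phi$, and it has the parametric order for families of simple laws.

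Two directions remain open. The first is quantitative: our constants come from a compactness argument, and we give neither their dependence on $n$ nor an efficient way to solve \eqref{est}. The second is to settle the boundary case $b=\bs(A)$ and to find the exact threshold for explosive systems.

\appendices
\section*{Appendix A: Auxiliary Lemmas}
\begin{lem}[Titchmarsh \cite{titch}]\label{zeros}
Let $\varrho$ be a nonzero finite positive measure on $\R$ whose support has minimum $s_-$ and maximum $s_+$. The number of zeros of $s\mapsto\int e^{sx}d\varrho(x)$ in $|s|\le R$, counted with multiplicity, is $(s_+-s_-)R/\pi+o(R)$ as $R\to\infty$.
\end{lem}

The result in \cite{titch} is stated for measures with a density. The general case follows by convolving with the uniform law on $[-1,1]$. This lengthens the support by $2$ and multiplies the transform by $\sinh(s)/s$, which adds $2R/\pi+O(1)$ zeros.

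\begin{lem}[McDiarmid \cite{mcd}]\label{mcdl}
Let $X$ be a function of $L$ independent variables that changes by at most $c$ when one variable is changed. Then $\mathbf P(X>\mathbf EX+s)\le\exp(-2s^2/(Lc^2))$ for $s>0$.
\end{lem}

\begin{lem}\label{poly}
For $K\ge1$, the matrix $\det(z^KI-B^K)\,(zI-B^\top)^{-1}$ is a polynomial in $z$ of degree $nK-1$. Its coefficients are polynomials in the entries of $B$.
\end{lem}
\begin{IEEEproof}
It equals $\operatorname{adj}(z^KI-(B^\top)^K)\sum_{l=0}^{K-1}z^{K-1-l}(B^\top)^l$.
\end{IEEEproof}

\section*{Appendix B: Proof of Lemma \ref{closed}}
If $q$ is finitely supported and $g=\partial_Aq$, then
\begin{equation}\label{inv}
q_t=\sum_{k\ge0}(A^\top)^kg_{t+1+k}\quad\text{for all }t .
\end{equation}
The triangle inequality gives $\gamma_U\le\Gamma_U$.

For the reverse inequality, fix $i$ and $K$, and write $H_j(k)=[A^kG_j]_i$. Expand
\[
\det(z^KI-A^K)=\sum_{l=0}^nc_lz^{K(n-l)} .
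\]
Here $c_0=1$, and $\sum_l|c_l|\le2^n$ because $\rho(A)\le1$. Let $g$ be this polynomial times the $i$th unit vector, so that $\|g\|_1=\sum_l|c_l|$. By Lemma \ref{poly}, $g=\partial_Aq$ for a finitely supported real $q$. For $t=K(n-l)-1-k$, with $0\le l\le n$ and $0\le k<K$, formula \eqref{inv} gives
\begin{equation}\label{blocks}
G_j^\top q_t=\sum_{l'\le l}c_{l'}H_j\big(k+K(l-l')\big).
\end{equation}

Let $\Sigma=\sum_{j\in U}\sum_{k\ge0}|H_j(k)|$. The terms with $l=0$ show that $\gamma_U\ge2^{-n}\sum_{j\in U}\sum_{k<K}|H_j(k)|$. So $\gamma_U=\infty$ if $\Sigma=\infty$.

If $\Sigma<\infty$, let $\Sigma_K$ be the part of $\Sigma$ with $k\ge K$. In \eqref{blocks}, keep the term $l'=l$ and subtract the absolute values of the others. Summing gives
\[
\sum_t\sum_{j\in U}|G_j^\top q_t|\ge(\Sigma-2\Sigma_K)\sum_l|c_l| .
\]
Hence $\gamma_U\ge\Sigma-2\Sigma_K$. Let $K\to\infty$ and maximize over $i$.

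\section*{Appendix C: Proof of Proposition \ref{fit}}
Condition on $\mathbf w$. The vectors $\mathbf f(k)$ remain i.i.d.\ with law $P$. For $p\in\mathcal Z_T$, put
\begin{align*}
X_k(p)&=\exp\Big(\sum_tp_t^\top\mathbf f(k+t)\Big),\\
W_k(p)&=\exp\Big(\sum_t(\partial_Ap)_t^\top(\mathbf w(k+t)-\boldsymbol\mu)\Big).
\end{align*}
In $J_T(A,P)$, take $D$ to be the MGF of the empirical law of the $N$ windows of $\mathbf w-\boldsymbol\mu$. By \eqref{key},
\begin{align*}
J(A,P)&\le X\triangleq\sum_{T=2}^Ne^{-T^2}\|\Xi_T\|_{L^2(\nu_T)},\\
\Xi_T(p)&\triangleq\frac1N\sum_{k=0}^{N-1}\big(X_k(p)-\Phi_P(p)\big)W_k(p).
\end{align*}

The summands of $\Xi_T(p)$ are centered. They are bounded by $2e^{c\|p\|_1}$, where $c$ depends only on $G$, $b$ and $\mathcal A$. Two summands are independent when their indices differ by at least $T$. Therefore
\[
\mathbf E|\Xi_T(p)|^2\le8Te^{2c\|p\|_1}/N .
\]
Changing one vector $\mathbf f(k)$ affects at most $T$ summands, so it changes $\Xi_T(p)$ by at most $2Te^{c\|p\|_1}/N$.

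Since $2c\|p\|_1\le2c^2nT+\|p\|_2^2/2$, we have
\[
\int e^{2c\|p\|_1}d\nu_T\le2^{nT}e^{2c^2nT}.
\]
The weights $e^{-T^2}$ make the resulting series in $T$ converge. Thus $\mathbf EX\le C/\sqrt N$, and $X$ changes by at most $C/N$ when one of the at most $2N$ vectors $\mathbf f(k)$ is changed. Lemma \ref{mcdl} gives the claim conditionally on $\mathbf w$, and hence unconditionally.

\section*{Appendix D: Proof of Proposition \ref{sep}}
Write $A$ for $A_0$. Put $\kappa_m=1$ if all laws in $\mathcal P$ are simple, and $\kappa_m=m$ otherwise. Suppose that the proposition fails. Then for every $m$ there are $A_m$ with $\|A_m-A\|\le1/m$, a pair $(B_m,Q_m)\in\mathcal A\times\mathcal P$, and a record with $N\ge m$ such that
\begin{equation}\label{contra}
\varepsilon_m\triangleq J(A_m,P)+J(B_m,Q_m)<\tfrac1m\min\{1,\Delta_m\}^{\kappa_m}.
\end{equation}
Here $\Delta_m=\|B_m-A_m\|$, which is positive and bounded. Along a subsequence,
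\[
B_m\to B,\quad Q_m\to Q\in\mathcal P,\quad E_m\triangleq\frac{B_m-A_m}{\Delta_m}\to E\ne0 .
\]
If $B\ne A$, then $E$ is a positive multiple of $B-A$.

\subsubsection*{Step 1. The sources that expose the error}
Let
\[
U=\{j:EA^kG_j\ne0\text{ for some }k\ge0\}.
\]
The complex span of the rows of $E,EA,EA^2,\dots$ is nonzero and invariant under right multiplication by $A$. It therefore contains a left eigenvector $\mathbf v^\top$, and $U(\mathbf v)\subseteq U$. Hence $\gamma_U(A)\ge\bs(A)>b$. Choose a finitely supported real sequence $y^0$ with
\begin{equation}\label{y0}
\sum_t\sum_{j\in U}|G_j^\top y^0_t|>b\,\|\partial_Ay^0\|_1 .
\end{equation}
Choose $K$ so that the support of $y^0$ fits in $K-1$ consecutive times, and put $S=(n+1)K$. After a time shift, $y^0$ is supported on $\{2S+1,\dots,2S+K-1\}$. Let $\mathcal Y$ be the space of complex sequences supported on $\{1,\dots,4S+K\}$, and set $T=5S+K$.

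\subsubsection*{Step 2. Statistics shared by the two models}
Define
\[
\chi_m(z)=(z^K-1)\det(z^KI-B_m^K)
\]
and $\Lambda_m(z)=\chi_m(z)(zI-B_m^\top)^{-1}$. The polynomial $\chi_m$ is monic of degree $S$. By Lemma \ref{poly}, $\Lambda_m$ is a polynomial of degree $S-1$ that vanishes at $z=1$. For $y\in\mathcal Y$, define the linear maps
\begin{align*}
q^m(y)&=\chi_my,&p^m(y)&=\Lambda_m(zI-A_m^\top)y,\\
g^m(y)&=\chi_m(zI-A_m^\top)y,&h^m(y)&=\Lambda_mE_m^\top y .
\end{align*}
Then $p^m(y),q^m(y)\in\mathcal Z_T$, and
\begin{equation}\label{rel}
\partial_{A_m}q^m=\partial_{B_m}p^m=g^m,\qquad p^m=q^m+\Delta_mh^m .
\end{equation}
These objects converge to limits $\chi,q,p,g,h$, given by the same formulas with $A$, $B$ and $E$.

For $m\ge T$, let $D_m$ and $D'_m$ attain the minima in $J_T(A_m,P)$ and $J_T(B_m,Q_m)$. Along a further subsequence, $D'_m\to D'\in\mathcal D_T$. Put $\Psi_m=D'_m\circ g^m$ and $\Psi=D'\circ g$.

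By the mean-value inequality, the supremum of an entire function on a bounded subset of $\mathcal Z_T$ is at most a constant times its $L^2(\nu_T)$ norm. By \eqref{rel}, both models are compared with the same statistic $F(g^m(y))$. Hence, uniformly on bounded subsets of $\mathcal Y$,
\begin{equation}\label{approx}
\Phi_{Q_m}(p^m(y))\Psi_m(y)=\Phi_P(q^m(y))D_m(g^m(y))+O(\varepsilon_m).
\end{equation}
By Cauchy's estimates, \eqref{approx} can be differentiated any fixed number of times.

Define $\ell_{t,j}(y)=G_j^\top q_t(y)$ and $\ell^m_{t,j}(y)=G_j^\top q^m_t(y)$, and let
\[
\mathcal I=\{(t,j):j\in U,\ \ell_{t,j}(y^0)\ne0\}.
\]
The polynomial $\chi$ is a real polynomial in $z^K$. The sequences $y^0$ and $\partial_Ay^0$ are each supported on at most $K$ consecutive times. Multiplication by $\chi$ thus produces disjoint scaled copies of them, and it multiplies both sides of \eqref{y0} by the same positive number. Therefore
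\begin{equation}\label{excess}
\sum_{(t,j)\in\mathcal I}|\ell_{t,j}(y^0)|>b\,\|g(y^0)\|_1 .
\end{equation}

\subsubsection*{Step 3. Three facts of linear algebra}
Let $(t,j)\in\mathcal I$. We claim the following.
\begin{itemize}
\item[(a)] Let $1\le t'\le T$, and suppose $t'\ne t$ or $B\ne A$. Then some $y\in\mathcal Y$ has $p_{t'}(y)=0$ and $\ell_{t,j}(y)=1$.
\item[(b)] If $B=A$, then some $\eta\in\mathcal Y$ has $q_t(\eta)=0$ and $G_j^\top h_t(\eta)=1$.
\item[(c)] The functional $\ell_{t,j}$ is not proportional to any other $\ell_{t',j'}$ with $(t',j')\in\mathcal I$.
\end{itemize}

The vectors $p_s(y)$, $q_s(y)$ and $h_s(y)$ depend only on $y_{s-S},\dots,y_s$. We have $2S+1\le t<3S+K$. So for $|s-t|\le S$, all these entries are free in $\mathcal Y$. A linear relation on $\mathcal Y$ between such vectors is then an identity between the corresponding Laurent polynomials. Also, $q_t:\mathcal Y\to\C^n$ is onto, because $\chi$ is monic.

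If (a) fails, then $\ell_{t,j}=\mathbf c^\top p_{t'}$ on $\mathcal Y$ for some $\mathbf c\in\C^n$. This is impossible for $|t'-t|>S$, since the two sides then depend on disjoint entries of $y$. For $|t'-t|\le S$, cancelling $\chi$ gives
\[
G_j^\top=z^{t-t'}\mathbf c^\top(zI-B^\top)^{-1}(zI-A^\top).
\]
Letting $z\to\infty$ forces $t'=t$ and $\mathbf c=G_j$. In particular $B\ne A$, by the hypothesis of (a). The identity becomes
\[
G_j^\top(zI-B^\top)^{-1}(B-A)^\top=0 ,
\]
that is, $(B-A)B^kG_j=0$ for all $k$. By induction $B^kG_j=A^kG_j$. Hence $EA^kG_j=0$ for all $k$, which contradicts $j\in U$.

If (b) fails, then $G_j^\top h_t=\mathbf c^\top q_t$ for some $\mathbf c$. This means $G_j^\top(zI-A^\top)^{-1}E^\top=\mathbf c^\top$. Letting $z\to\infty$ gives $\mathbf c=0$. Again $EA^kG_j=0$ for all $k$, a contradiction.

If (c) fails, then $G_j=cz^{t-t'}G_{j'}$ for a scalar $c$. So $t=t'$, and $j=j'$ because the columns of $G$ are non-parallel.

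\subsubsection*{Step 4. The second model must put the zeros into its observation noise}
Fix $(t,j)\in\mathcal I$ and a zero $\zeta$ of $M_j$ of multiplicity $\omega$. Let
\[
\mathcal H=\{y\in\mathcal Y:\ell_{t,j}(y)=\zeta\}.
\]
We claim that $\Psi$ and all its derivatives of order less than $\omega$ vanish on $\mathcal H$.

We first establish a lower bound. There are an integer $\beta\ge0$, with $\beta\le1$ if $Q$ is simple, and a dense subset of $\mathcal H$ with the following property. For each $y$ in this subset and each ball around $y$, there are $c>0$ and points $y_m^*$ in the ball such that, for all large $m$,
\begin{equation}\label{low}
\ell^m_{t,j}(y_m^*)=\zeta,\qquad|\Phi_{Q_m}(p^m(y_m^*))|\ge c\,\Delta_m^\beta .
\end{equation}

For any $y\in\mathcal H$, we can choose $y_m\to y$ with $\ell^m_{t,j}(y_m)=\zeta$, because $\ell^m_{t,j}\to\ell_{t,j}\ne0$. Whenever (a) applies to $t'$, the hyperplane $\mathcal H$ contains a point with $p_{t'}=0$. Since $M_Q(0)=1$, the factor $M_Q(p_{t'}(y))$ is then nonzero on a dense open subset of $\mathcal H$.

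If $B\ne A$, this applies to all $T$ factors of $\Phi_Q(p(y))$. So \eqref{low} holds with $\beta=0$ and $y_m^*=y_m$.

If $B=A$, then $p=q$, and only the factor $t'=t$ needs attention. Take $\eta$ from (b) and put $\mathbf u=h_t(\eta)$. The map $q_t$ sends $\mathcal H$ onto
\[
\mathcal H_0=\{\mathbf x\in\C^n:G_j^\top\mathbf x=\zeta\},
\]
and $\mathbf u$ is transversal to $\mathcal H_0$. Since $M_Q\not\equiv0$, there is a least $\beta$ for which the directional derivative $\nabla_{\mathbf u}^\beta M_Q$ is not identically zero on $\mathcal H_0$. If $\beta\ge2$, then $M_Q$ and its whole gradient vanish on $\mathcal H_0$. So $\beta\le1$ when $Q$ is simple.

Take $y$ in the dense open subset of $\mathcal H$ on which $\nabla_{\mathbf u}^\beta M_Q(q_t(y))$ and all factors with $t'\ne t$ are nonzero. Since $q_t$ is onto and $q^m_t\to q_t$, there are $\eta_m\to\eta$ with $q_t^m(\eta_m)=0$. Put $\mathbf u_m=h_t^m(\eta_m)$, so that $\mathbf u_m\to\mathbf u$. By \eqref{rel}, for every $s\in\C$,
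\begin{align*}
\ell^m_{t,j}(y_m+s\eta_m)&=\zeta,\\
p^m_t(y_m+s\eta_m)&=p_t^m(y_m)+s\Delta_m\mathbf u_m .
\end{align*}
For any $s_0>0$, Cauchy's estimate gives
\begin{align*}
&\max_{|s|\le s_0}\big|M_{Q_m}(p^m_t(y_m+s\eta_m))\big|\\
&\qquad\ge\frac{(s_0\Delta_m)^\beta}{\beta!}\big|\nabla_{\mathbf u_m}^\beta M_{Q_m}(p_t^m(y_m))\big| .
\end{align*}
The last derivative converges to $\nabla_{\mathbf u}^\beta M_Q(q_t(y))\ne0$. Fix $s_0$ so small that, for large $m$ and $|s|\le s_0$, the point $y_m+s\eta_m$ stays in the given ball and the other factors stay bounded away from zero. Taking $y_m^*$ at the maximizing $s$ proves \eqref{low}.

We now prove the claim. The function $\Phi_P(q^m(\cdot))$ contains the factor $M_j(\ell^m_{t,j}(\cdot))$, so it vanishes to order at least $\omega$ at $y_m^*$. By \eqref{approx}, all derivatives of order less than $\omega$ of the product $\Phi_{Q_m}(p^m(\cdot))\Psi_m(\cdot)$ are $O(\varepsilon_m)$ at $y_m^*$. The derivatives of $\Phi_{Q_m}(p^m(\cdot))$ are bounded there. By \eqref{low}, Leibniz's rule and induction on $l$, every derivative of $\Psi_m$ of order $l<\omega$ at $y_m^*$ is
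\[
O\big(\varepsilon_m\Delta_m^{-\beta(l+1)}\big).
\]

This tends to zero by \eqref{contra}, provided $\beta\omega\le\kappa_m$ for large $m$. The condition is clear when $\kappa_m=m$. When all laws in $\mathcal P$ are simple, we have $\beta\le1$, and $\omega=1$ by Remark \ref{simple}, so it holds as well.

Consequently, the derivatives of $\Psi$ of order less than $\omega$ vanish at any limit point of $(y_m^*)$. Since the ball was arbitrary, they vanish at $y$ by continuity. By density, they vanish on all of $\mathcal H$.

\subsubsection*{Step 5. Counting zeros}
For a real $y^1\in\mathcal Y$, let $\psi(s)=\Psi(y^1+sy^0)$. Recall that $D'$ is the MGF of a law on $[-b,b]^{n(T+1)}$, and that $g(y^0)$ and $g(y^1)$ are real. Hence $\psi$ is the transform of a nonzero positive measure supported in $[-b\|g(y^0)\|_1,\,b\|g(y^0)\|_1]$. By Lemma \ref{zeros}, the number of its zeros in $|s|\le R$ is at most
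\begin{equation}\label{few}
\frac{2R}{\pi}\,b\,\|g(y^0)\|_1+o(R).
\end{equation}

By Step 4, for each $(t,j)\in\mathcal I$ and each zero $\zeta$ of $M_j$, the function $\psi$ vanishes at
\[
s=\frac{\zeta-\ell_{t,j}(y^1)}{\ell_{t,j}(y^0)},
\]
to at least the multiplicity of $\zeta$. By (c), a coincidence between two such points with different $(t,j)$ confines $y^1$ to a set of measure zero. There are countably many pairs of points, so we can choose $y^1$ for which they are all distinct.

By Lemma \ref{zeros}, $M_j$ has $2R/\pi+o(R)$ zeros in the disc of radius $R$. So the number of zeros of $\psi$ in $|s|\le R$ is at least
\[
\frac{2R}{\pi}\sum_{(t,j)\in\mathcal I}|\ell_{t,j}(y^0)|+o(R).
\]
Together with \eqref{few}, this contradicts \eqref{excess}. The proposition follows.

\section*{Appendix E: Proof of Theorem \ref{imposs}}
Let $\mathbf v$ attain the minimum in \eqref{bstar}, and put $U=U(\mathbf v)$. By Lemma \ref{closed}, $\Gamma_U(A)<b$. The subspace
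\[
\mathcal V=\operatorname{span}\{A^kG_j:j\in U,\ k\ge0\}
\]
is $A$-invariant. The restriction of $A$ to $\mathcal V$ is stable, because $\Gamma_U(A)<\infty$.

Let $\mathbf v_0$ be the real or imaginary part of $\mathbf v$, chosen to be nonzero. Let $\mathbf e$ be a nonzero vector of $\mathcal V$, or any nonzero real vector if $U=\varnothing$. Put $E=\mathbf e\mathbf v_0^\top$ and $A'=A+\tau E$.

For $j\notin U$, we have $\mathbf v^\top A^kG_j=\lambda^k\mathbf v^\top G_j=0$, and so $\mathbf v_0^\top A^kG_j=0$. Therefore
\begin{equation}\label{same}
(A')^kG_j=A^kG_j\qquad(j\notin U,\ k\ge0).
\end{equation}
The subspace $\mathcal V$ is also $A'$-invariant, and the powers of $A'$ on $\mathcal V$ decay geometrically, uniformly for small $\tau$. So $\Gamma_U(A')\to\Gamma_U(A)$ as $\tau\to0$, and $\Gamma_U(A')<b$ for small $\tau$.

Let $\xi'$ be an independent copy of $\xi$. Define three independent trajectories, each started at zero with zero offset:
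\begin{itemize}
\item $\mathbf x^0$, of the system $A$, driven by $\xi_j$ for $j\notin U$;
\item $\mathbf x^1$, of the system $A$, driven by $\xi_j$ for $j\in U$;
\item $\mathbf x^2$, of the system $A'$, driven by $\xi'_j$ for $j\in U$.
\end{itemize}
Both $\mathbf x^1$ and $\mathbf x^2$ have amplitude at most $b$. Let $\mathbf r=\mathbf x^0+\mathbf x^1+\mathbf x^2$.

This sequence is the trajectory $\mathbf x^0+\mathbf x^1$ of $A$, observed with the admissible noise $\mathbf x^2$. By \eqref{same}, it is also the trajectory $\mathbf x^0+\mathbf x^2$ of $A'$, observed with the admissible noise $\mathbf x^1$. The process noise has law $P$ in both cases. For $\phi<\tau\|E\|/2$, the events that an estimate is within $\phi$ of $A$ and within $\phi$ of $A'$ are disjoint. One of them therefore has probability at most $1/2$.

\section*{Appendix F: Proof of Theorem \ref{rate}}
Take $A'$ with $\|A'-A\|=3\phi$. For small $\phi$, stability and boundedness of the sources imply that the trajectories of $A$ and $A'$ driven by the same sources differ by at most $C\phi$ in every coordinate at every time.

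Let the entries of $\mathbf w$ be i.i.d.\ with density $\varrho(s)=b^{-1}\cos^2(\pi s/(2b))$ on $[-b,b]$. For any shift $\tau$,
\[
1-\int\sqrt{\varrho(s)\varrho(s-\tau)}\,ds\le\frac{\tau^2}{2}\big\|(\sqrt\varrho)'\big\|_{L^2}^2=\frac{\pi^2\tau^2}{8b^2}.
\]
The sources have the same law under both systems. Conditioning on them shows that the two joint laws of the sources and the observations have Hellinger affinity
\[
\alpha\ge(1-C'\phi^2)^{2nN}\ge e^{-C''N\phi^2}.
\]
The two error probabilities of any test between these laws sum to at least $\alpha^2/2$. A $(\phi,\delta)$-PAC estimator gives a test with both error probabilities at most $\delta$. Hence $4\delta\ge e^{-2C''N\phi^2}$, which is the claim.

\end{document}
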